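# Selectivity with Finitely Many Templates: Histograms Determine Signals on Tori and on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** I-theory encodes a signal by the cumulative distributions of its projections on group-transformed templates. This signature is always invariant. It is selective, meaning that it determines the orbit, when all templates are used. With finitely many templates and a continuous group, the known guarantees are approximate or need a number of templates that grows with the dimension. We prove that a fixed number of templates is exactly selective on the whole of $L^2$, for translations of a torus and for three-dimensional rotations. For example, 1087 histograms determine every square-integrable periodic image up to translation. For band-limited signals almost every choice of templates works, whatever the bandwidth. The proof rests on a structure theorem for all compact connected Lie groups: a family of templates of codimension $r$ can confuse two orbits only because of an invariant subspace of dimension $O(r)$. As a consequence, a fixed set of templates yields a universal invariant kernel.

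## 1 Introduction

An invariant representation should discard the transformation applied to a signal and keep everything else. In I-theory [2, 3], one stores transformed copies of a few templates, projects the signal on them, and pools each template's responses into a cumulative distribution function (CDF). Mroueh, Voinea and Poggio [1] showed that $m$ random templates approximate a Haar-integration kernel at rate $m^{-1/2}$, and raised the question of how many templates are needed and how to choose them. We study a more basic form of that question: how many templates must be stored so that no information about the orbit is lost?

### 1.1 Invariance and Selectivity

**All Templates.** Haar measure induces a probability measure on each orbit. By the Cramér–Wold theorem, its one-dimensional projections determine it. The CDFs of all templates therefore determine the orbit [3].

**Finitely Many Templates.** On $N$ given signals, $O(\epsilon^{-2}\log N)$ templates reproduce the full signature's distances up to $\epsilon$ [1, 2, 3]. Exact separation of all orbits in dimension $d$ is known with about $2d$ templates [4, 6, 7]. Neither bound stays finite as the resolution increases, and [3] remarks that selectivity should not in general be expected from finitely many templates. We show that it does hold for continuous translations and rotations.

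### 1.2 Contributions

1. For every compact connected Lie group, we describe the large families of templates that fail to distinguish two given orbits (Theorem 1).
2. For tori, $SO(3)$ and $SU(2)$, we show that a number of generic templates independent of the dimension separates all orbits (Theorem 2). No assumption is made on the signals.
3. We show that the same number suffices in infinite dimension, and that the templates can be Gaussian (Theorem 3).
4. We deduce that a kernel built on these templates is universal among invariant functions (Corollary 1).

## 2 From Orbits to Finite Signatures

Let $G$ be a compact connected Lie group of dimension $n\ge1$, with Haar probability $\mu$, acting orthogonally on a real Hilbert space $\mathcal H$. A *submodule* is a closed $G$-invariant subspace. For a signal $x$ and a template $t$, let $\nu_{x,t}$ be the law of $\langle gx,t\rangle$ for $g\sim\mu$. Its CDF is
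$$\psi(x,t,\tau)=\mathbb P_g(\langle gx,t\rangle\le\tau).$$
For $T=(t_1,\dots,t_m)$, the signature is
$$\Phi_T(x)=\big(\psi(x,t_j,\cdot)\big)_{j=1}^m.$$
Up to normalization, this is the feature map of [1] before thresholds and group elements are sampled. We call $T$ *selective* if
$$\Phi_T(x)=\Phi_T(y)\ \Longrightarrow\ y\in Gx\qquad\text{for all }x,y\in\mathcal H.$$

In a finite-dimensional module $V$, the templates that are blind to a pair $x,y$ form the set
$$\mathcal Z(x,y)=\{t\in V:\nu_{x,t}=\nu_{y,t}\}.$$
It is an algebraic cone, since it is defined by equality of moments. Throughout,
$$C=(4n+2)(n+1)^3 .$$

## 3 A Structure Theorem and a Dimension-Free Selectivity Result

The proofs are in the appendices. The first theorem says that blindness of small codimension always comes from a small submodule.

**Theorem 1 (Blind templates).** *Let $G$ be any compact connected Lie group, $V$ a finite-dimensional module, and $x,y\in V$. Let $Z\subset\mathcal Z(x,y)$ be a nonempty semialgebraic set of codimension $r$ in $V$. Then there are $t\in Z$ and a submodule $E$ such that*
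$$\dim E\le Cr\qquad\text{and}\qquad t+E^\perp\subset\mathcal Z(x,y).$$

We apply it in two settings.

- **(a) Translations.** $G=\mathbb T^n$, $\mathcal H$ is a submodule of $L^2(G;\mathbb R^k)$, and $m_0=2k(nC+n+1)+1$.
- **(b) Rotations.** $G=SO(3)$ or $SU(2)$, $\mathcal H$ is a submodule of $L^2(G)$, and $m_0=12C+1=10753$. This includes $L^2(\mathbb S^2)$.

For scalar signals, (a) gives $m_0=101$ on the circle and $m_0=1087$ on $\mathbb T^2$. The constants are not optimized.

**Theorem 2 (Band-limited signals).** *In setting (a) or (b), let $\dim\mathcal H<\infty$ and $m\ge m_0$. Then Lebesgue-almost every $T\in\mathcal H^m$ is selective.*

**Theorem 3 (All square-integrable signals).** *In setting (a) or (b), let $\dim\mathcal H=\infty$ and $m\ge m_0$.*

1. *The selective tuples contain a dense $G_\delta$ subset of $\mathcal H^m$.*
2. *Enumerate the isotypic components of $\mathcal H$ by $b\ge1$, and let $\gamma_{j,b}$ be independent standard Gaussian vectors in the $b$-th component. There are deterministic $s_b>0$, which can be taken below any prescribed positive sequence, such that the templates $t_j=\sum_b s_b\gamma_{j,b}$ are almost surely selective.*

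**Remark 1.**

1) Keeping the whole CDF is essential. The orbit space contains a manifold of dimension at least $\dim\mathcal H-n$, so at least that many continuous scalar features are needed. Max pooling therefore cannot have a dimension-free bound.

2) Selective templates must generate $\mathcal H$ as a module. For $L^2(\mathbb T^n;\mathbb R^k)$ this forces $m\ge k$, so for fixed $n$ the order of $m_0$ in $k$ is optimal.

3) If $V$ is irreducible, Theorem 1 gives $\operatorname{codim}\mathcal Z(x,y)\ge\dim V/C$ whenever $y\notin Gx$. Counting dimensions, $2C+1$ generic templates are then selective for every compact connected Lie group.

**Remark 2 (What is not proved).** We obtain no quantitative stability estimate and no explicit decay rate for $s_b$. Theorems 2 and 3 remain open for general compact groups. The main obstacle is Lemma 7, whose proof needs stabilizers with abelian identity component.

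## 4 Learning with a Fixed Set of Templates

The risk bound of [1] for linear models has a term of order $m^{-1/2}$. If the signature is followed by a Gaussian kernel, a fixed $m$ causes no approximation error.

Let $\mathcal X\subset\mathcal H$ be compact and invariant. Choose $s>\sup_{x\in\mathcal X}\|x\|\max_j\|t_j\|$, and view $\Phi_T(x)$ in $L^2([-s,s])^m$.

**Corollary 1 (Universal invariant kernel).** *If $T$ is selective, the reproducing kernel Hilbert space of*
$$K_T(x,z)=\exp\big(-\|\Phi_T(x)-\Phi_T(z)\|^2\big)$$
*is uniformly dense in the continuous invariant functions on $\mathcal X$. In binary classification with a Lipschitz loss, its infimal expected risk equals that of all bounded measurable invariant functions, for every data distribution.*

## 5 Relation to Previous Work

**Separating Orbits.** Finite witness theorems [4, 5] and max filtering [6, 7] give about $2\dim V$ separating invariants. Sorted coorbits are the CDF signature for finite groups and are studied in [8]. Third moments recover generic band-limited functions under suitable hypotheses [9]. Our results concern continuous groups, cover every signal, and do not depend on the dimension.

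**Finitely Many Projections.** Finitely many projections determine point sets of bounded size [10, 11], planar convex bodies [12], and compactly supported planar measures of bounded rank [13]. In those results the ambient dimension is fixed or enters the bound. In texture modelling, the marginals of all linear filters determine a random field [14]. Theorem 3 is a finite version for a randomly translated fixed image.

**Techniques.** Counting the parameters of a bad pair against the conditions on the templates goes back to [15]. Lemma 1 adapts Forster's change of inner product [16]. Analytic continuation of integrals and moment generating functions is classical [17, 18]. The congruence in Lemma 7 is an elementary Lucas-type congruence for constant terms; see [19].

## A Proof of Theorem 1

We regard $G$ as a real algebraic group with Lie algebra $\mathfrak g$. A Nash manifold is a semialgebraic analytic submanifold. The cited tools T1–T5 are stated in Appendix C.

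We first cut $Z$ by a few affine equations until it is in general position inside an affine space. We then prove that this whole affine space is blind, and finally enlarge it to a translate of a submodule.

### A.1 Thin subspaces

Put $\varepsilon=(n+1)^{-2}$. A subspace $W$ of a module is *thin* if $\dim(W\cap F)\le\varepsilon\dim F$ for every submodule $F$.

**Lemma 1.** *If $W$ is thin and $F_0$ is a subspace with $\dim F_0<1/\varepsilon$, then $W\cap gF_0=0$ for all $g$ outside a proper algebraic subset of $G$.*

*Proof.* Choose $\eta>\varepsilon$ with $\eta\dim F_0<1$. For symmetric operators $0<S\le I$ commuting with $G$, set
$$f(S)=\eta\log\det S-\log{\det}_W S,$$
where $\det_WS$ is the determinant of the compression of $S$ to $W$.

We claim that $f(S)\to-\infty$ as $\det S\to0$. Given such a sequence, pass to a subsequence on which the eigenvalues $s_1\le\dots\le s_N$ have constant multiplicities and orthonormal eigenbases converge to $e_1,\dots,e_N$. Then $F_a=\operatorname{span}(e_1,\dots,e_a)$ is a submodule whenever $s_a<s_{a+1}$ or $a=N$.

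Let $J$ be the set of indices at which $\dim(W\cap F_a)$ jumps. The Plücker coordinate of $W$ indexed by $J$ is nonzero in the limit basis. By Cauchy–Binet, eventually $\det_WS\ge c\prod_{a\in J}s_a$ with $c>0$. With $s_{N+1}=1$,
$$-\sum_{a\in J}\log s_a=\sum_{a=1}^N\dim(W\cap F_a)\log\frac{s_{a+1}}{s_a}\le-\varepsilon\log\det S .$$
Hence $f(S)\le(\eta-\varepsilon)\log\det S+O(1)$, which proves the claim.

Thus $f$ has a maximizer $S$. Work in the invariant inner product $\langle S\cdot,\cdot\rangle$, with orthogonal projections $P_W,P_{F_0}$, and let $\bar P=\int g^{-1}P_Wg\,d\mu$. If $\Pi$ is a spectral projection of $\bar P$, then $S(I-\delta\Pi)$ is admissible for small $\delta>0$. Differentiating $f$ gives $\operatorname{tr}(\bar P\Pi)\le\eta\operatorname{tr}\Pi$, so $\bar P\le\eta I$. Therefore
$$\int\operatorname{tr}(P_W\,gP_{F_0}g^{-1})\,d\mu\le\eta\dim F_0<1.$$
The integrand is at least $1$ whenever $W\cap gF_0\ne0$. This algebraic condition therefore fails for some $g$. ∎

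**Lemma 2.** *Suppose $W+\mathfrak gW$ is thin. Let $\pi$ be the quotient map by $W$, and let $O,O'$ be orbits. For $z\in O$ outside a semialgebraic set of smaller dimension:*

1. *$\pi|_O$ is an immersion at $z$, and some linear functional of $\pi$ has a nondegenerate local maximum on $O$ at $z$.*
2. *If $\dim O'=\dim O$, no $z'\in O'\setminus\{z\}$ satisfies $\pi z'=\pi z$.*

*Proof.* The span $F_z$ of the vectors $\xi z$ and $\xi\xi'z$, for $\xi,\xi'\in\mathfrak g$, has dimension at most $n(n+3)/2<1/\varepsilon$. Also $F_{gz}=gF_z$. By Lemma 1, for generic $z$,
$$F_z\cap(W+\mathfrak gW)=0.\tag{1}$$
The functional $\langle\cdot,z\rangle$ has a nondegenerate maximum on $O$ at $z$. By (1), it agrees on $F_z$ with a functional vanishing on $W$. This proves part 1.

If part 2 fails, semialgebraic choice gives a smooth map $\phi$ from an open subset of $O$ to $O'$ with $0\ne z-\phi(z)\in W$. By part 1, after shrinking, $\phi$ is a local diffeomorphism and (1) holds at each $\phi(z)$. For $\xi\in\mathfrak g$,
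$$\xi\phi(z)-d\phi(\xi z)=\big(\xi z-d\phi(\xi z)\big)-\xi\big(z-\phi(z)\big)\in W+\mathfrak gW.$$
This vector is tangent to $O'$ at $\phi(z)$, so it vanishes. Thus $\phi$ is locally equivariant, and $g(z-\phi(z))\in W$ for $g$ near the identity. By analyticity this holds for all $g$. Then $W$ contains a nonzero submodule, contradicting thinness. ∎

### A.2 Removing ruled sets

Let $\mathbb A$ be a real affine space. Call a subset of its complexification *ruled* if it lies in a union $\bigcup_{q\in Q}\mathbb B_q$ of the following kind. The $\mathbb B_q$ are linear subspaces of codimension $c$ in the projective completion, $Q$ is a closed subvariety of their Grassmannian, and
$$\dim Q<c\le2n+1.$$
For example, a hyperplane is ruled.

**Lemma 3.** *Suppose a connected Nash manifold $Z\subset\mathbb A$ has a nonempty ruled open subset. Then some real affine subspace $\mathbb B\subset\mathbb A$, of codimension at most $4n+2$, meets $Z$ and satisfies*
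$$\dim\mathbb B-\dim(Z\cap\mathbb B)<\dim\mathbb A-\dim Z.$$

*Proof.* Take $Q$ of minimal dimension, keeping $c$ fixed. The union is Zariski closed, so it contains the irreducible complex Zariski closure $Z^*$ of $Z$. For generic $t\in Z^*$, only finitely many $\mathbb B_q$ contain $t$. Otherwise all these fibres would meet a general hyperplane section of $Q$, contradicting minimality.

Hence, on a small conjugation-invariant neighbourhood $\mathcal N\subset Z^*$ of a generic point of $Z$, the incidence relation consists of finitely many holomorphic maps $q_i:\mathcal N\to Q$ with disjoint images. So $\mathcal N\cap\mathbb B_{q_1(t)}$ is exactly the level set of $q_1$ through $t$.

Let $q_1^*(s)=\overline{q_1(\bar s)}$, and choose a real $t$ near which $(q_1,q_1^*)$ has constant rank. Put $\mathbb B_{\mathbb C}=\mathbb B_{q_1(t)}\cap\overline{\mathbb B_{q_1(t)}}$, of codimension $c'\le2c$. Near $t$, the set $\mathcal N\cap\mathbb B_{\mathbb C}$ is a level set of $(q_1,q_1^*)$. It is therefore a conjugation-invariant complex manifold, and its real points have the same dimension. It is cut from a level set of $q_1$ by $c'-c$ equations, so that dimension is at least
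$$\dim Z-\dim Q-(c'-c)>\dim Z-c'.\qquad∎$$

For a function $f$, let $T_hf$ denote the affine function tangent to $f$ at $h$.

**Lemma 4.** *Let $f\not\equiv0$ be an algebraic function such that $h\mapsto df_h$ has rank at most $2n$. If a branch of $f$ tends to $0$ or $\infty$ along an irreducible hypersurface $Y$, then $Y$ is ruled.*

*Proof.* The map $h\mapsto T_hf$ has the same rank as $h\mapsto df_h$. Near a generic point of $Y=\{\ell=0\}$, the Puiseux expansion is $f=\ell^\lambda(c+\cdots)$ with $\lambda\ne0$ and $c\ne0$. As $h$ approaches a point $h'\in Y$ there,
$$\ell^{1-\lambda}T_hf\to\lambda c\,T_{h'}\ell .$$
So the dual variety $Y^\vee$ has dimension $e\le2n$. By T4, $Y$ is covered by a closed family, of dimension at most $e$, of linear spaces of codimension $e+1$. ∎

**Lemma 5.** *Let $Z\subset V$ be nonempty and semialgebraic of codimension $r$. There are a submodule $E$ with $\dim E\le Cr$, an affine space $\mathbb A$ with direction $L\subset E^\perp$, and a nonempty connected Nash manifold $Z'\subset Z\cap\mathbb A$ such that:*

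1. *no nonempty open subset of $Z'$ is ruled in $\mathbb A$;*
2. *$W+\mathfrak gW$ is thin in $V/E$, where $W=L^\perp/E$.*

*Proof.* We maintain a subspace $W_0$, a submodule $E$, and an affine space $\mathbb A\supset Z$ with direction $(W_0+E)^\perp$. Initially $W_0=E=0$. Write
$$\widehat W=W_0+\mathfrak gW_0,\qquad e(F)=\dim(\widehat W\cap F)-\varepsilon\dim F.$$
Alternate two moves.

*First move.* Replace $E$ by a maximizer of $e$ among the submodules containing it. Among the slices of $\mathbb A$ with the new direction, take one meeting $Z$ in the largest dimension. Replace $Z$ by a connected Nash manifold of top dimension in that intersection. By the fibre dimension formula, $\dim\mathbb A-\dim Z$ does not increase.

*Second move.* If property 1 holds, stop. Otherwise pass to the subspace of Lemma 3, adding at most $4n+2$ normal vectors to $W_0$.

Each use of Lemma 3 lowers $\dim\mathbb A-\dim Z$, so there are at most $r$ uses. The value $e(E)$ never decreases. At the end, therefore,
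$$\varepsilon\dim E\le\dim\widehat W\le(n+1)(4n+2)r.$$
Finally, the inequalities $e(F)\le e(E)$ for $F\supset E$ say exactly that $(\widehat W+E)/E$ is thin. ∎

### A.3 From a blind manifold to a blind affine space

Apply Lemma 5 to the set in Theorem 1, and rename $Z'$ as $Z$. Fix $t_0\in Z$ and identify $\mathbb A$ with $L$ by $t_0+h\leftrightarrow h$. Let $\pi$ denote the map to $L^*=(V/E)/W$. We regard $p=(u,v)\in L^*\times\mathbb R$ as the affine function $p(h)=u(h)+v$. Put
$$p_x(g)=\big(\pi(gx),\langle gx,t_0\rangle\big),\qquad \sigma=(p_x)_*\mu-(p_y)_*\mu .$$
Let $\sigma_h$ be the image of $\sigma$ under $p\mapsto p(h)$. By hypothesis, $\sigma_h=0$ for $h\in Z$.

**Lemma 6.** $\sigma=0$.

*Proof.* **Step 1: continuation of the Cauchy transform.** For $h\in L_{\mathbb C}$ and large $|w|$, let
$$P(h,w)=\int\frac{d\sigma(p)}{w-p(h)}.$$
Apply T2, over the field $\mathbb C(h,w)$, to the disjoint union of $\{w\ne p_x(g)(h)\}$ and $\{w\ne p_y(g)(h)\}$, two open subsets of $G_{\mathbb C}$. The $w$-derivatives of the integrand are linearly dependent modulo exact forms. Stokes' theorem on $G$ then gives
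$$\sum_{i\le N}a_i(h,w)\,\partial_w^iP=0,$$
with polynomial coefficients and $a_N\neq0$. For generic $h$, the function $P$ thus continues along every path in $w$ avoiding the roots of $a_N$, jointly holomorphically in $(h,w)$.

Let $X\subset L^*_{\mathbb C}$ be the Zariski closure of $\pi(Gx)\cup\pi(Gy)$, so $\dim X\le n$. A component of $\{a_N=0\}$ that dominates $L_{\mathbb C}$ is generically a local graph $w=\omega(h)$. Call it *characteristic* if $d\omega\in X$ identically.

The other dominating components are removable singularities. Indeed, take a polynomial vanishing on $X$ but not at $d\omega$, and let $Q$ be its homogenization. Every branch of $P$ satisfies $Q(-\partial_h,\partial_w)P=0$, while $Q(d\omega,1)\ne0$. By T1, the branch extends across the generic points of the graph.

Let $\delta(h,w)$ be the reduced equation of the characteristic components, and $\Sigma(h)$ its set of roots. Let $U\subset L_{\mathbb C}$ be the connected open set where the leading coefficient and discriminant of $\delta$ in $w$ are nonzero.

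For every $h\in U$, not only for generic $h$, the function $P$ continues along all paths avoiding $\Sigma(h)$, jointly holomorphically. To see this, cover the path by a chain of discs, each centred in the preceding one. Inductively, the Taylor coefficients at each centre are holomorphic in $h$. Their Cauchy bounds hold locally uniformly off the exceptional hypersurface of parameters. They extend across it by the maximum principle on small complex discs whose boundaries avoid it.

Along each component of $L_{\mathbb C}\setminus U$, either a root tends to infinity or a difference of two roots tends to zero. The differentials of these functions lie in $X$ or $X-X$. By Lemma 4, each such component is ruled. Hence $Z\cap U\ne\emptyset$.

When $h$ moves along a path in $U$, the set $\Sigma(h)$ moves by a compactly supported isotopy of $\mathbb C$, which carries along paths starting at large $|w|$. So each transported branch is again obtained by continuation in $w$ alone. Consequently,
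$$\text{every branch of }P(h,\cdot)\text{ vanishes for }h\in Z\cap U.\tag{2}$$

**Step 2: a real singularity with a computable amplitude.** Suppose $\sigma\ne0$. Let $d$ be the larger dimension of the orbits of $x$ and $y$ in $V/E$.

If $d=0$, the first moment of $\sigma_h$ is affine in $h$, with linear part $\pi x-\pi y$. It vanishes on $Z$, and hyperplanes are ruled, so $\pi x=\pi y$. Then $\sigma_0=0$ gives $\sigma=0$. Thus $d\ge1$.

By Lemma 2, $\pi(Gx)\cup\pi(Gy)$ has dimension $d$. Delete a closed semialgebraic subset of smaller dimension to obtain a Nash manifold $B$ with two properties:

- the maps $g\mapsto\pi(gx)$ and $g\mapsto\pi(gy)$ are submersions on the preimages of $B$;
- every point of $B$ is a nondegenerate local maximum on $B$ of some $h\in L$.

An orbit of dimension $d$ puts all its mass above $B$, and an orbit of smaller dimension puts none. Hence $\sigma\ne0$ above $B$. Choose a chart $\zeta\mapsto u(\zeta)$ above which $\sigma\ne0$, with linear coordinates $\zeta_i=u(e_i)$ for some $e_1,\dots,e_d\in L$.

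Let $\rho(\zeta,v)$ be the density in $\zeta$ of the mass of $\sigma$ at heights at least $v$. By the coarea formula and T3, it is locally bounded and constructible. In a cell decomposition, take the highest open band on which $\rho\not\equiv0$, and let $v=\theta(\zeta)$ be its upper wall. On a smaller chart, $\theta$ is analytic, $\sigma$ vanishes above its graph, and T3 gives, uniformly as $s\downarrow0$,
$$\rho(\zeta,\theta(\zeta)-s)=\alpha(\zeta)\,s^\lambda|\log s|^\kappa(1+o(1)).\tag{3}$$
Here $\alpha$ is analytic and nowhere zero, and $\lambda\ge0$.

Set $\phi_h(\zeta)=\theta(\zeta)+u(\zeta)(h)$. Take a large multiple of a functional with a nondegenerate local maximum in the chart, and correct the gradient using the $e_i$. This gives a real $h_1$ such that, for real $h$ near $h_1$, the function $\phi_h$ has a nondegenerate local maximum at a point $\zeta(h)$. Call its value $\omega(h)$. Differentiation gives
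$$T_h\omega=\big(u(\zeta(h)),\theta(\zeta(h))\big),\qquad \zeta_i(h)=\partial_{e_i}\omega,$$
and
$$J(h):=\det(\partial_{e_i}\partial_{e_j}\omega)_{i,j\le d}=\det(-\nabla^2\phi_h)^{-1}.$$

After moving $h_1$ slightly, we may assume $h_1\in U$. We may also assume that every critical point of $g\mapsto p_x(g)(h_1)$ with value $\omega(h_1)$ satisfies $p_x(g)=T_{h_1}\omega$, and likewise for $y$. Otherwise subanalytic choice would give a smooth family $g(h)$ of counterexamples on an open set. Differentiating $p_x(g(h))(h)=\omega(h)$ would then give $p_x(g(h))=T_h\omega$, a contradiction.

For a small neighbourhood $\mathcal O$ of $T_{h_1}\omega$, define
$$I(h,\tau)=\sigma\{p\in\mathcal O:\ p(h)\ge\omega(h)-\tau\}.$$
This vanishes for $\tau<0$. For small $\tau>0$, it is the integral over $\zeta$ of (3) at $s=\tau-\omega(h)+\phi_h(\zeta)$, on the region $s>0$. The Morse lemma and rescaling by $\sqrt\tau$ give, with a constant $c>0$,
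$$I(h,\tau)\sim c\,\alpha(\zeta(h))\,J(h)^{1/2}\,\tau^{\lambda+d/2}|\log\tau|^\kappa .\tag{4}$$

The rest of $\sigma$ contributes an analytic density to $\sigma_h$ near $\omega(h)$. Indeed, remove a neighbourhood of $T_{h_1}\omega$ by a smooth cutoff. What remains is a pushforward from $G$ with no critical points near that level, so its density is smooth. Its tail function is that of $\sigma_h$ minus $I$, which is constructible. By the expansions in T3, a smooth constructible function of one variable is analytic.

By Stieltjes inversion, on real intervals avoiding $\Sigma(h)$, the density of $\sigma_h$ is analytic and is a constant multiple of a difference of two branches of $P$. Thus (4) forces $\omega(h)\in\Sigma(h)$. In particular, $\omega$ is algebraic.

Moreover, $\Xi=\partial_\tau I$ is the density to the left of $\omega(h)$ minus the continuation of the density on the right. So $\Xi$ is a fixed linear combination of branches of $P(h,\omega(h)-\tau)$.

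**Step 3: transporting the amplitude to $Z$.** By T3, after another small move of $h_1$,
$$\Xi(h,\tau)=\sum_{l<K}\ \sum_{j\in\mathbb Z}c_{jl}(h)\,\tau^{j/N'}(\log\tau)^l.\tag{5}$$
Continue $\omega$ and $\Xi$ along a path in $U$ to a point of $Z$. If $\mathcal M$ denotes monodromy around $\tau=0$, the identity $(\mathcal M^{N'}-1)^K\Xi=0$ persists. Hence so does the unique expansion (5), and its Laurent coefficients continue holomorphically. By (2), they all vanish on $Z$ near the endpoint, and therefore on its local complexification $Z_{\mathbb C}$.

Let $A(h)$ be the coefficient of $\tau^{\lambda+d/2-1}(\log\tau)^\kappa$. By (4), near $h_1$ it is a nonzero constant times $\alpha(\zeta(h))J(h)^{1/2}$. Thus $A\not\equiv0$, and
$$d(A^2/J)\wedge d\zeta_1\wedge\dots\wedge d\zeta_d=0.\tag{6}$$
Both facts persist under continuation.

We claim that $\zeta$ has rank $d$ somewhere on $Z_{\mathbb C}$. Let $R$ be the Zariski closure of the image of $h\mapsto T_h\omega$. It is irreducible of dimension $d$, and $\zeta:R\to\mathbb C^d$ is dominant. Every derivative of $h\mapsto T_h\omega$ is an affine function vanishing at $h$. So for generic $h$ and $p=T_h\omega$, the point $h$ lies in
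$$\mathbb B_p=\{h':\ \dot p(h')=0\text{ for all }\dot p\text{ tangent to }R\text{ at }p\},$$
which has codimension $d$.

Let $\widetilde R$ be the closure of the graph of $p\mapsto\mathbb B_p$. It is irreducible of dimension $d$. By compactness of the Grassmannian, every $h$ in the domain of our branch lies in some $\mathbb B$ with $(T_h\omega,\mathbb B)\in\widetilde R$. If the claim failed, $\zeta(Z_{\mathbb C})$ would lie in an algebraic hypersurface. The part of $\widetilde R$ above it has dimension less than $d$, so an open subset of $Z$ would be ruled. This proves the claim.

Choose a point of $Z_{\mathbb C}$ where that rank is $d$. The Hessian of $\omega$ there is symmetric, has rank at most $d$, and has independent rows indexed by $e_1,\dots,e_d$. Hence $J\ne0$. By (6), $A^2/J$ is locally constant on the fibres of $\zeta$. Every nearby fibre meets $Z_{\mathbb C}$, where $A=0$. So $A\equiv0$, a contradiction. ∎

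*Proof of Theorem 1.* By Lemma 6, the two orbits in $V/E$ have the same image under $\pi$, hence the same dimension. By Lemma 2, $\pi$ is injective on a semialgebraic subset of their union that has full measure for both. Thus $\sigma=0$ lifts to equality of the laws of
$$\big(gx+E,\langle gx,t_0\rangle\big)\quad\text{and}\quad\big(gy+E,\langle gy,t_0\rangle\big).$$
This gives $t_0+E^\perp\subset\mathcal Z(x,y)$. ∎

## B Proofs of Theorems 2 and 3 and Corollary 1

### B.1 Conditional histograms

Let $V$ be finite-dimensional. For a closed subgroup $K$, write $x\approx_{K,t}y$ if, for every $g\in G$, the variables $\langle ghx,t\rangle$ and $\langle ghy,t\rangle$ have the same law when $h$ is uniform in $K$. For $K=G$ this is equality of CDFs. For trivial $K$ it says $x-y\perp Gt$. We will descend from the first relation to the second.

Let $P_K$ be the projection on $K$-fixed vectors. Three properties are immediate.

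- Replacing $y$ by an element of $Ky$ does not change the relation.
- The relation passes to larger closed subgroups, by averaging.
- Taking means gives $P_K(x-y)\perp Gt$, so the $K$-fixed parts may be subtracted and later restored.

**Lemma 7.** *Suppose the identity component $K^0$ is a torus, possibly trivial. If $x\approx_{K,t}y$, then $x\approx_{K^0,t}ay$ for some $a\in K$.*

*Proof.* Let $f_i$ be finitely many real trigonometric polynomials on a torus, and suppose $\sum_i\epsilon_i\operatorname{law}(f_i)=0$ with signs $\epsilon_i$. The $q$-th moment $M_q(f)$ is the constant term of the Laurent polynomial $f^q$. We claim that for all $q_0,\dots,q_s$,
$$c:=\sum_i\epsilon_i\prod_{l=0}^sM_{q_l}(f_i)=0.$$

If not, consider the ring generated by $1/c$ and the coefficients of the $f_i$. By the Nullstellensatz it maps to a number field. Reducing at primes of degree one, it maps to $\mathbb F_p$ for arbitrarily large $p$. There, with $q=\sum_lq_lp^l$,
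$$f_i(z)^q=\prod_lf_i(z^{p^l})^{q_l}.$$
Once $p$ exceeds the absolute values of all exponents in the $f_i^{q_l}$, the constant term of this product is $\prod_lM_{q_l}(f_i)$. So $c$ has the same image as $\sum_i\epsilon_iM_q(f_i)=0$, which is impossible for a unit. This proves the claim.

A polynomial in the moments can single out any one of finitely many distinct compactly supported laws. Hence the signs cancel within each class of equal laws.

Apply this to the components of $K$. For each $g$, the law of $\langle ghx,t\rangle$ over $K^0$ equals that of $\langle ghay,t\rangle$, for one of finitely many coset representatives $a$. For each $a$ this is an algebraic condition on $g$. Since $G$ is connected, one $a$ works for all $g$. ∎

Now take setting (a) or (b), with $V=\mathcal H$ finite-dimensional. Choose orthonormal coordinates in which the action is defined over the real algebraic numbers. If a submodule $M$ is defined over a real closed field $\mathbb F\subset\mathbb R$, put
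$$r_{\mathbb F}(t;M)=\dim M-\operatorname{trdeg}_{\mathbb F}\mathbb F(t_M),$$
where $t_M$ is the projection of $t$ on $M$. Every semialgebraic subset of $M$ defined over $\mathbb F$ and containing $t_M$ has codimension at most $r_{\mathbb F}(t;M)$. All fields below are countable.

Assume that the coordinates of $T$ are algebraically independent over $\mathbb Q$, as they are for almost every $T$. Additivity of transcendence degree gives
$$\sum_jr_{\mathbb F}(t_j;M)\le\operatorname{trdeg}_{\mathbb Q}\mathbb F.\tag{7}$$

**Lemma 8 (Descent).** *Let $H$ be a subtorus in setting (a), and either $G$ or the standard circle subgroup in setting (b). Suppose $x\approx_{H,t}y$, and put $x_0=x-P_Hx$, $y_0=y-P_Hy$. Let $M\ni x_0,y_0$ be a submodule, without nonzero $H$-fixed vectors in setting (a). Suppose $M,x_0,y_0$ are defined over $\mathbb F$.*

*Then there are $a\in H$ and a submodule $E\subset M$ with $\dim E\le C\,r_{\mathbb F}(t;M)$ such that*
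$$x_0-ay_0\in E,\qquad x\approx_{K,t}ay,\qquad\text{where }K=\{h\in H:hx_0-x_0\in E\}.$$

*Proof.* Write $r=r_{\mathbb F}(t;M)$. We first encode the coset $gH$ in an auxiliary vector. We need a module $V'$ sharing no irreducible type with $M$, and $z\in V'$ whose stabilizer is $H$ modulo every submodule of dimension at most $Cr$.

- If $H=G$, take $V'=0$.
- In (a), let $\chi_i$ be a basis of the characters trivial on $H$. Let $z$ have one unit component in each plane with character $2l\chi_i$ or $(2l+1)\chi_i$, for $1\le l\le Cr+1$.
- In (b), let $z$ be a sum of $Cr+1$ zonal harmonics of distinct large odd degrees. Each has stabilizer exactly $H$.

These data can be chosen with algebraic coordinates. Put $\tilde x=(x_0,z)$, $\tilde y=(y_0,z)$ and $\tilde t=(t_M,t')$, where $t'$ has algebraically independent coordinates over $\mathbb F(t)$. Since $\langle gz,t'\rangle$ is constant on cosets of $H$, we have $\tilde t\in\mathcal Z(\tilde x,\tilde y)$.

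Consider the points of $\mathcal Z(\tilde x,\tilde y)$ at which the conclusion of Theorem 1 fails for every submodule of dimension at most $Cr$. They form a semialgebraic set defined over $\mathbb F$. If it contained $\tilde t$, it would have codimension at most $r$, contradicting Theorem 1. So
$$\tilde t+\tilde E^\perp\subset\mathcal Z(\tilde x,\tilde y)$$
for some submodule $\tilde E=E\oplus E'$ of dimension at most $Cr$.

As $\mathcal Z$ is a closed cone, Cramér–Wold shows that $(g\tilde x+\tilde E,\langle g\tilde x,\tilde t\rangle)$ has the same law as its counterpart for $\tilde y$. Hence $\tilde x-a\tilde y\in\tilde E$ for some $a\in G$. The choice of $z$ forces $a\in H$, and makes $K$ the stabilizer of $\tilde x+\tilde E$.

Conditioning on the first coordinate gives the equality defining $x_0\approx_{K,t}ay_0$ for almost every $g$. By continuity it holds for every $g$. Restoring the $H$-fixed parts finishes the proof. ∎

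### B.2 Proof of Theorem 2

Suppose $\Phi_T(x)=\Phi_T(y)$.

**Setting (a).** Write $V=\bigoplus V_\chi$, with one character from each pair $\pm\chi$. For $\chi\neq0$, the space $V_\chi$ is complex of dimension at most $k$, and $g$ acts on it by the scalar $\chi(g)$. The real space $V_0$ has dimension at most $k$.

We prove by induction on $i\le n$ that there are a subtorus $H$ of dimension at most $n-i$, a point $y'\in Gy$, a set $J$ of at least $m-2kCi$ indices, and torsion elements $a_j\in G$ such that
$$x\approx_{H,t_j}a_jy'\qquad(j\in J).\tag{8}$$
For $i=0$, take $H=G$.

Given (8), let $S$ be the set of characters nontrivial on $H$ with $(x_\chi,y'_\chi)\ne0$. If $S$ is empty, $H$ fixes both signals and can be replaced by the trivial group. Otherwise put $M=\bigoplus_{\chi\in S}V_\chi$, and let $\mathbb F$ be the real closure of $\mathbb Q(x_M,y'_M)$. Its transcendence degree is at most $4k|S|$. Since $a_j$ is torsion, $a_jy'_M$ is also defined over $\mathbb F$.

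Lemma 8 gives submodules $E_j$, groups $K_j$ and elements $b_j\in H$. By (7),
$$\sum_j\dim E_j\le4kC|S|.$$
Each nonzero $E_j\cap V_\chi$ has dimension at least $2$. So some $\chi\in S$ satisfies $E_j\cap V_\chi=0$ for all but at most $2kC$ indices. Discard those indices. For the others,
$$x_\chi=\chi(b_ja_j)y'_\chi\ne0,\qquad K_j\subset K:=H\cap\ker\chi.$$

Enlarge $K_j$ to $K$ and apply Lemma 7. This gives $x\approx_{K^0,t_j}c_jy'$ with $c_j\in Kb_ja_j$, and $\chi(c_j)$ does not depend on $j$. Fix one remaining index $j_0$. A power of $c_jc_{j_0}^{-1}$ lies in $H\cap\ker\chi$, so a further power lies in $K^0$. Since $K^0$ is divisible, $c_jc_{j_0}^{-1}$ is an element of $K^0$ times a torsion element. Replacing $H$ by $K^0$ and $y'$ by $c_{j_0}y'$ completes the induction.

At the end, $x-a_jy'\perp Gt_j$ for more than $2k(n+1)$ indices. Fix $\chi$, and let $\mathbb F$ be the real closure of $\mathbb Q(x_\chi,y'_\chi)$. If $x_\chi\ne\chi(a_j)y'_\chi$, then $r_{\mathbb F}(t_j;V_\chi)\ge2$, or $\ge1$ when $\chi=0$. By (7), this happens for at most $2k$ indices. Thus any $n+1$ components of $x$ and $y'$ are matched by one group element.

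In particular, $x$ and $y'$ have the same Fourier support $S$, and $x_\chi=c_\chi y'_\chi$ with $|c_\chi|=1$. Moreover $\prod c_\chi^{\alpha_\chi}=1$ for every integer relation $\sum\alpha_\chi\chi=0$ involving at most $n+1$ characters of $S$.

These short relations generate all relations. Indeed, for each prime $p$, Nakayama's lemma gives a basis of the $\mathbb Z_{(p)}$-span of $S$ consisting of at most $n$ elements of $S$. So every relation has a multiple, prime to $p$, generated by short relations. Since this holds for every $p$, the relation itself is so generated.

Therefore $\chi\mapsto c_\chi$ extends to a homomorphism from the lattice generated by $S$ to the circle, and then to $\mathbb Z^n$. This homomorphism is evaluation at some $a\in G$, and $x=ay'$.

**Setting (b).** Suppose $y\notin Gx$. We use two observations.

First, $V$ is generated by the vector representing evaluation at the identity. Hence it is generated by each generic $t_j$. By Lemma 7,
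$$x\approx_{K,t_j}y'\text{ is impossible for }K\text{ finite and }y'\in Gy.\tag{9}$$

Second, if two vectors generate a submodule $M$, they are defined over a field of transcendence degree at most $3\dim M$. Indeed, they are the images of two vectors under an equivariant map from an abstract copy of $M$. Frobenius reciprocity gives $\dim\operatorname{Hom}_G(M,V)\le\dim M$.

Apply Lemma 8 with $H=G$ and $M$ generated by $x_0,y_0$, obtaining $E_j,K_j,a_j$. By (9), $M\ne0$. By (7), $\sum_j\dim E_j\le3C\dim M$. So at least $6C+1$ indices satisfy $\dim E_j<\frac12\dim M$.

For two such indices $i,j$, we have $x_0\notin E_i+E_j$, since otherwise this proper submodule would contain $y_0$ too. As $M$ has no nonzero $G$-fixed vector, the stabilizer of $x_0$ modulo $E_i+E_j$ is a proper closed subgroup. It has dimension at most one and contains $K_i$, $K_j$ and $a_ja_i^{-1}$. By (9), every $K_j$ is infinite. Thus all the $K_j^0$ equal one circle $H$, and $K_j$ and $a_ja_i^{-1}$ lie in its normalizer.

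That normalizer has two components. By Lemma 7, there is a single $y'\in Gy$ with $x\approx_{H,t_j}y'$ for at least $3C+1$ indices. After rotating both signals, $H$ is the standard circle.

Apply Lemma 8 again, now with $M$ generated by $x_0=x-P_Hx$ and $y'-P_Hy'$. By (9), $M\ne0$. By (7), some $E_j$ is a proper submodule of $M$. Then $x_0$ is nonzero modulo $E_j$ and has zero average over $H$, so its stabilizer in $H$ is finite. This contradicts (9). ∎

### B.3 Proof of Theorem 3

Let $V_b$ be the sum of the first $b$ isotypic components, with projection $P_b$. Using the Wasserstein distance $W_1$, put
$$d(x,y)=\min_g\|x-gy\|,\qquad \|T\|=\sum_j\|t_j\|,\qquad D_T(x,y)=\sum_jW_1(\nu_{x,t_j},\nu_{y,t_j}).$$
If $T\in V_b^m$ is selective on $V_b$, compactness gives
$$\delta_b(T):=\min\{D_T(x,y):x,y\in V_b,\ \|x\|,\|y\|\le b,\ d(x,y)\ge1/b\}>0 .$$
Let $\mathcal U_b\subset\mathcal H^m$ be the union of the open balls of radius $\delta_b(T)/(2b)$ around all such $T$.

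Suppose $T'$ lies in the ball around $T$, that $\Phi_{T'}(x)=\Phi_{T'}(y)$, and that $\|x\|,\|y\|\le b$. Since $W_1(\nu_{x,t},\nu_{x,t'})\le\|x\|\|t-t'\|$,
$$D_T(P_bx,P_by)=D_T(x,y)\le2b\|T-T'\|<\delta_b(T).$$
Hence $d(P_bx,P_by)<1/b$. A tuple lying in infinitely many $\mathcal U_b$ is therefore selective. By Theorem 2, each set $\bigcup_{b\ge b_0}\mathcal U_b$ is open and dense. This proves part 1.

For part 2, choose the $s_b$ inductively. Given $s_1,\dots,s_b$, Theorem 2 provides $0<\eta_b\le1$ with
$$\mathbb P\big(\delta_b(P_bT)/(2b)\le\eta_b\big)\le2^{-b}.$$
At each later stage $b'$, require $m\,s_{b'}\sqrt{\dim V_{b'}}\le4^{-b'}\min_{b<b'}\eta_b$. Then $\mathbb E\|T-P_bT\|\le4^{-b}\eta_b$. By Markov's inequality and Borel–Cantelli, almost surely $T\in\mathcal U_b$ for all large $b$. ∎

### B.4 Proof of Corollary 1

CDFs take values in $[0,1]$, so
$$\|\Phi_T(x)-\Phi_T(z)\|^2\le D_T(x,z)\le\|T\|\,d(x,z).$$
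Thus $\Phi_T$ is a continuous injection of the compact metric space $\mathcal X/G$ into a separable Hilbert space, and T5 gives uniform density. Continuous functions are dense in $L^1$ of any Borel probability measure on $\mathcal X/G$. For a Lipschitz loss, the risk is continuous in $L^1$. ∎

## C Technical Tools

We use dimension theory, cell decomposition and definable choice for semialgebraic and globally subanalytic sets [20, 21], together with the following results.

**T1 (Zerner's theorem [22, Section 9.4]).** Let $f$ be holomorphic on one side $\{\varrho<0\}$ of a smooth real hypersurface near $z_0\in\mathbb C^N$. Suppose $Q(\partial)f=0$, where $Q$ is a homogeneous polynomial with $Q(\partial\varrho(z_0))\ne0$. Then $f$ extends holomorphically to a neighbourhood of $z_0$.

**T2 (Finiteness of de Rham cohomology [23]).** On a smooth affine variety over a field of characteristic zero, the regular forms of top degree modulo exact forms have finite dimension.

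**T3 (Constructible functions [24, 25, 26]).** Call a function *constructible* if it is a polynomial in globally subanalytic functions and logarithms of positive such functions.

- Finite integrals of a globally subanalytic function over the fibres of a globally subanalytic family, with respect to fibre volume, are constructible in the parameter.
- A constructible function is analytic on the cells of an analytic subanalytic cell decomposition.
- If $f(u,s)$ is constructible, then near each $u$ outside a nowhere dense set, and for small $s>0$, it is a finite sum $\sum_l s^{-a}f_l(u,s^{1/N})(\log s)^l$, with each $f_l$ analytic up to and across $s=0$.

**T4 (Biduality [27, Chapter 1]).** An irreducible complex projective variety $Y$ satisfies $(Y^\vee)^\vee=Y$. Thus $Y$ is the closure of the union of the annihilators of the embedded tangent spaces of $Y^\vee$ at its smooth points.

**T5 (Universal kernels [28]).** If $\Phi$ is a continuous injection of a compact metric space into a separable Hilbert space, the reproducing kernel Hilbert space of $\exp(-\|\Phi(x)-\Phi(z)\|^2)$ is uniformly dense in the continuous functions.
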